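\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}

\title{Undecidable Problems about Syllogistic Proof Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
A finite set of syllogistic rules may be complete,
refutation-complete, or complete with the help of \emph{reductio ad
absurdum}. We ask whether these properties can be decided. For the
classical syllogistic, the first and third can, but
refutation-completeness is $\Pi^0_1$-complete; the same holds for the
relational syllogistic $\cR$. (Rules may have any finite number of
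premises, redundant ones included.) We also ask whether one can decide
if a given fragment has an adequate set of rules at all. When the
classical syllogistic is extended by one monadic sentence form, of
unrestricted arity, and its negation, the existence of a finite, sound
and complete system with \emph{reductio} is $\Sigma^0_2$-complete.
When it is extended by two forms of two-variable logic and their
negations, existence is undecidable for each of the three kinds of
system.
\end{abstract}

\tableofcontents

\section{Introduction}
Aristotle knew that a short list of syllogisms can do the work of a
long one, if one is willing to argue by \emph{reductio ad absurdum}.
To justify an argument such as
\[
\begin{array}{l}
\textsf{Every painter is a sailor}\\
\textsf{Some tailor is not a sailor}\\ \hline
\textsf{Some tailor is not a painter},
\end{array}
\]
he denies the conclusion, applies \emph{Barbara}, and arrives at a
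contradiction (\emph{Prior Analytics} I.5).

Pratt-Hartmann and Moss~\cite{PM} found that, once transitive verbs
are admitted, the way in which \emph{reductio} is used begins to
matter. The classical syllogistic $\cS$ and its extension
$\cS^\dagger$ with negated nouns have complete \emph{direct} systems,
which never use it. The relational syllogistic $\cR$ has none, but it
has a \emph{refutation-complete} system: every unsatisfiable set leads
directly to an absurdity, so that one closing use of \emph{reductio}
suffices, as in the example. The larger fragment $\cR^*$ has a
complete \emph{indirect} system, in which \emph{reductio} is used
freely. The fragments $\cR^\dagger$ and $\cR^{*\dagger}$ lack even
that.

Each of these theorems has its own hand-made proof. Yet the objects
concerned look tame. A fragment has finitely many sentence forms, its
entailment problem is decidable, and so is derivability from any
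finite set of rules. One might hope that a machine could supply such
theorems. There are two questions to put to it.
\begin{description}
\item[Recognition.] Given a finite set of rules for a fixed fragment,
is it adequate, in one of the three senses?
\item[Existence.] Given a fragment, does it have a finite set of rules
that is adequate in that sense?
\end{description}
As far as we know, neither has been studied as a decision problem for
syllogistic systems.

Recognizing completeness, direct or indirect, is easily seen to be
decidable. Our first main result is that the intermediate notion
behaves differently: recognizing refutation-completeness is
$\Pi^0_1$-complete (Theorem~\ref{thm:recognition}). This is so already
for $\cS$, with its four sentence forms, and even for sound rules
known to be complete with \emph{reductio}. It is also so for
$\cS^\dagger$ and $\cR$. The rules we construct have premises that are
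not needed for their validity, as the definition in~\cite{PM} permits.

Existence is harder still. Suppose that we add to $\cS$ one sentence
form and its negation, the form being a Boolean combination of
$\cS^\dagger$-formulas in any finite number of nouns. Whether the
resulting fragment has a sound and complete indirect system is a
$\Sigma^0_2$-complete problem (Theorem~\ref{thm:monadic}). Thus
neither the fragments that have such a system nor those that lack one
can be effectively listed, although no verb occurs in any of them.
Finally, if we add two forms of two-variable logic, with verbs, and
their negations, then existence is undecidable for all three kinds of
system (Theorem~\ref{thm:verbs}).

\section{Preliminaries}
\subsection{Fragments and rules}
\paragraph{Fragments}
Our \emph{atoms} are of two sorts, \emph{nouns} (unary) and
\emph{verbs} (binary), with countably infinitely many of each. For
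nouns $p,q$, the formulas of $\cS$ are
\[
\begin{array}{llll}
\forall(p,q) & \textsf{Every $p$ is a $q$} \qquad &
\exists(p,\bar q) & \textsf{Some $p$ is not a $q$}\\
\forall(p,\bar q) & \textsf{No $p$ is a $q$} &
\exists(p,q) & \textsf{Some $p$ is a $q$}.
\end{array}
\]
The fragment $\cS^\dagger$ also has $\forall(\bar p,q)$ and its
negation $\exists(\bar p,\bar q)$. Domains are non-empty, but nouns may
be empty. Following~\cite{PM}, we identify $\exists(l,m)$ with
$\exists(m,l)$ and $\forall(l,m)$ with $\forall(\bar m,\bar l)$. The
fragments $\cR$, $\cR^\dagger$, $\cR^*$ and $\cR^{*\dagger}$ add
sentences such as \textsf{Every $p$ $r$s some $q$}; their exact syntax
will not be needed.

A \emph{form} is a sentence $\Phi(a_1,\dots,a_k)$ of two-variable
first-order logic, with its atoms listed. The language
$\cS[\Phi_1,\dots,\Phi_m]$ consists of $\cS$ together with a new
formula $\Phi_i(\vec b)$ and its negation, for each $i$ and each tuple
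$\vec b$ of atoms of the right sorts, repetitions allowed. The new
formulas are unanalysed sentences: the connectives inside $\Phi_i$ do
not become part of the language.

A \emph{fragment} is such a language or one of the six named above.
Every fragment includes $\cS$, is closed under negation
($\theta\mapsto\bar\theta$), and has finitely many formulas up to
renaming of atoms. Entailment is compact, and is decidable for finite
sets of premises~\cite{GKV}.

\paragraph{Rules}
A \emph{substitution} maps nouns to nouns and verbs to verbs. A
\emph{rule} $\Delta/\theta$ consists of a finite set $\Delta$ of
formulas and a formula $\theta$; it is \emph{sound} if
$\Delta\models\theta$. Rules differing by a renaming are identified.
For a set $\X$ of rules, $\Gamma\vdash_\X\theta$ means that $\theta$
can be derived from members of $\Gamma$ by substitution instances of
rules in $\X$. We write $\Gamma\Vdash_\X\theta$ if derivations may also
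use \emph{reductio}: having derived an absurdity, discharge an
assumption $\bar\varphi$ and infer $\varphi$. An \emph{absurdity},
written $\bot$, is a formula $\exists(p,\bar p)$; in $\cR^*$ and
$\cR^{*\dagger}$, a compound term may take the place of $p$.

Either relation is \emph{complete} if it holds whenever
$\Gamma\models\theta$. The relation $\vdash_\X$ is
\emph{refutation-complete} if $\Gamma\vdash_\X\bot$ for every
unsatisfiable $\Gamma$. We have
\begin{equation}\label{eq:grades}
\vdash_\X\text{ complete}\ \Longrightarrow\
\vdash_\X\text{ refutation-complete}\ \Longrightarrow\
\Vdash_\X\text{ complete}.
\end{equation}
Indeed, $\Vdash_\X$ is complete as soon as $\Gamma\Vdash_\X\bot$ for
every unsatisfiable $\Gamma$. By a direct or indirect \emph{system} we
always mean $\vdash_\X$ or $\Vdash_\X$ for a \emph{finite} set $\X$ of
\emph{sound} rules.

Derivations can be composed, and substitutions carry derivations to
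derivations. Call a finite set of atoms a \emph{vocabulary} if it
contains an atom of each sort used in the fragment. If $\Gamma$ and
$\theta$ are written in a vocabulary $W$, then a substitution that
fixes $W$ and sends all other atoms into $W$ turns any derivation of
$\theta$ from $\Gamma$ into one over $W$. There are only finitely many
sequents over $W$. Hence $\Gamma\vdash_\X\theta$,
$\Gamma\Vdash_\X\theta$ and $\Gamma\vdash_\X\bot$ are decidable, given
finite $\Gamma$ and $\X$.

\subsection{Diagrams}
A \emph{diagram} over a vocabulary $W$ is a set of formulas over $W$
containing exactly one of $\theta,\bar\theta$ for every formula
$\theta$ over $W$. Write $\Gamma|W'$ for the set of members of $\Gamma$
whose atoms all lie in $W'$. We call $\Gamma$ \emph{$k$-satisfiable} if
$\Gamma|W'$ is satisfiable whenever $|W'|\le k$. The first part of the
next lemma is the method behind the negative results
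of~\cite[Section~6]{PM} and~\cite{Unity}.

\begin{lemma}\label{lem:local}
Let $\cF$ be a fragment.
\begin{enumerate}
\item Suppose that $\cF$ has a complete indirect system, and that no
rule of that system, and no absurdity, involves more than $k$ atoms.
Then every $k$-satisfiable diagram is satisfiable.
\item If, for some $k$, every $k$-satisfiable diagram is satisfiable,
then $\cF$ has a complete indirect system.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $\Gamma$ be a $k$-satisfiable diagram over $W$. It contains no
absurdity. We show by induction that a derivation over $W$ whose
undischarged assumptions lie in $\Gamma$ has its conclusion $\theta$ in
$\Gamma$. Suppose instead that $\bar\theta\in\Gamma$. If the last step
is a rule instance $\Delta/\theta$, then $\Delta\cup\{\bar\theta\}$ is
an unsatisfiable subset of $\Gamma$ with at most $k$ atoms. If the last
step is \emph{reductio}, the inductive hypothesis puts an absurdity in
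$\Gamma$. Both are impossible. So no absurdity is derivable from
$\Gamma$, and by completeness $\Gamma$ is satisfiable.

2. Increase $k$ so that no formula has more than $k$ atoms. Let $\X$
consist of all rules $\Delta/\exists(p,\bar p)$ in which $\Delta$ is
unsatisfiable and has at most $k$ atoms. By compactness, it is enough
to show $\Gamma\Vdash_\X\bot$ for unsatisfiable $\Gamma$ over a
vocabulary $W$. We use induction on the number of formulas $\theta$
over $W$ with $\theta,\bar\theta\notin\Gamma$. If there are none, then
$\Gamma$ is a diagram or contains a formula and its negation, and in
either case a rule of $\X$ applies. Otherwise, take such a $\theta$.
The inductive hypothesis refutes both $\Gamma\cup\{\bar\theta\}$ and
$\Gamma\cup\{\theta\}$. The first refutation gives
$\Gamma\Vdash_\X\theta$, and we compose this with the second.
\end{proof}

Both $\cS$ and $\cS^\dagger$ have complete direct systems in which no
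rule involves more than four nouns~\cite[Section~3]{PM}. In particular,
every $4$-satisfiable $\cS^\dagger$-diagram is satisfiable.

\subsection{Tables}
All our reductions start from the same objects, a variant of Korec's
generalized Pascal triangles~\cite{Korec}. A \emph{table} is a triple
$T=(d,f,Z)$, where $d\ge2$, $f\colon\{1,\dots,d\}^2\to\{2,\dots,d\}$
and $Z\subseteq\{2,\dots,d\}$. We call $1,\dots,d$ \emph{colours}. For
$i,j\ge0$, define
\[
U(i,0)=U(0,j)=1,\qquad U(i+1,j+1)=f\bigl(U(i,j+1),U(i+1,j)\bigr),
\]
and let $N(T)=\{n\ge1: U(n,n)\in Z\}$.

\begin{lemma}\label{lem:table}
From an index of a recursively enumerable set $A$, one can compute a
table $T$ with $|N(T)|=|A|$. Hence emptiness of $N(T)$ is
$\Pi^0_1$-hard, and finiteness of $N(T)$ is $\Sigma^0_2$-hard.
\end{lemma}
\begin{proof}
Construct a deterministic Turing machine that starts on square $0$ of a
blank two-way infinite tape, moves its head one square at each step,
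and never halts. It enumerates $A$ without repetition. For each new
element it returns to square $0$ and spends one step there in a special
state, used on no other occasion. The \emph{content} of a square is its
symbol, together with the state if the head is there.

The colours other than $1$ are the pairs of contents. Let $f(1,1)$ be
the initial contents of squares $0$ and $1$. For other arguments, read
$1$ as a pair of unscanned blanks, so that $(a,b)$ describes four
consecutive squares. Let $f(a,b)$ be the contents of the middle two a
step later, or any pair if more than one head is present.

By induction on $i+j$, for $i,j\ge1$ the colour $U(i,j)$ gives the
contents of squares $i-j$ and $i-j+1$ at time $i+j-2$. The boundary
values are correct because at time $t$ the head has not left $[-t,t]$.
Let $Z$ consist of the pairs whose first member carries the special
state. The head is on square $0$ only at even times, so $|N(T)|=|A|$.
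Finally, emptiness and finiteness of recursively enumerable sets are
complete for $\Pi^0_1$ and $\Sigma^0_2$, respectively~\cite{Soare}.
\end{proof}

\section{$\cS$, $\cS^\dagger$ and $\cR$: recognizing adequate systems}
\label{sec:recognition}
In this section the fragment is fixed, and the input is a finite set of
rules. Soundness of the rules can be checked one at a time.

\subsection{Completeness is decidable}
\begin{proposition}\label{prop:decidable}
For each fixed fragment, it is decidable whether a finite set $\X$ of
sound rules makes $\vdash_\X$ complete, and whether it makes
$\Vdash_\X$ complete.
\end{proposition}
\begin{proof}
If the fragment has no complete direct system, the first answer is
always no. Otherwise fix one, $\vdash_\Y$. By substitution and
composition, $\vdash_\X$ is complete if and only if
$\Delta\vdash_\X\theta$ for each of the finitely many rules
$\Delta/\theta$ of $\Y$. This can be checked. The indirect case is the
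same.
\end{proof}

This argument is not available for refutation-completeness, since one
refutation-complete system need not derive the rules of another.

\subsection{Refutation-completeness is undecidable}
Fix a fragment $\cF$ with a refutation-complete direct system
$\vdash_\Y$. By~\cite[Sections~3 and~4]{PM}, we may take $\cF$ to be
$\cS$, $\cS^\dagger$ or $\cR$. Let $p_0,p_1,\dots$ be distinct nouns.
For $n\ge0$, the \emph{chain}
\[
C_n=\{\forall(p_i,p_{i+1}):0\le i<n\}\cup\{\exists(p_0,\bar p_n)\}
\]
is unsatisfiable. Sound rules can derive formulas $\exists(p_i,p_j)$
from it, and these bring a contradiction no nearer. They therefore form
an array of bits which a proof system can use as memory. Given a table
$T=(d,f,Z)$, we construct rules that write $U$ into this array, and
that release the rules of $\Y$ if the last diagonal entry is outside
$Z$.

Put $D=2d+1$. Take distinct nouns $x_0,\dots,x_D$, $y_0,\dots,y_{2D}$
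and $z$, and let
\[
P_k=\{\forall(y_i,y_{i+1}):0\le i<k\},\qquad
P=P_{2D}\cup\{\forall(x_i,x_{i+1}):0\le i<D\}.
\]
For a noun $o$, a colour $c$ and $k\in\{0,D\}$, let
\[
M_c(o,y_k)=\{\exists(o,y_k),\ \exists(o,y_{k+c})\}.
\]
The \emph{writing rules} are as follows, where $a,b$ range over
colours. Each display stands for two rules, one for each formula below
the line.
\begin{gather*}
\frac{P_1\quad\exists(y_0,\bar z)}{M_1(y_0,y_0)}\ \text{(W1)}
\qquad\qquad
\frac{P\quad\exists(y_0,\bar z)\quad M_1(x_0,y_0)}{M_1(x_D,y_0)}\ \text{(W2)}
\\[2mm]
\frac{P\quad\exists(x_0,\bar z)\quad M_1(x_0,y_0)}{M_1(x_0,y_D)}\ \text{(W3)}
\qquad
\frac{P\quad M_a(x_0,y_D)\quad M_b(x_D,y_0)}{M_{f(a,b)}(x_D,y_D)}\ \text{(W4)}
\end{gather*}
They are sound. By the inclusions in $P_1$ or $P$, the conclusions are
witnessed by any witness of $\exists(y_0,\bar z)$ in (W1), of
$\exists(x_0,y_0)$ in (W2) and (W3), and of $\exists(x_D,y_0)$ in (W4).

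The following sets, finitely many up to renaming, are called
\emph{keys}:
\begin{description}
\item[(K1)] $\{\varphi\}$, for any $\cF$-formula $\varphi$ not of the
shape $\forall(p,q)$, $\exists(p,q)$ or $\exists(p,\bar q)$;
\item[(K2)] $C_k$, for $k<2D$;
\item[(K3)] $P_e\cup\{\exists(z,\bar y_e)\}\cup M_c(y_0,y_0)$, for
$D\le e<2D$ and any colour $c\notin Z$.
\end{description}
For each key $K$ and each rule $\Delta/\theta$ of $\Y$, renamed so as
to share no atom with $K$, form the \emph{locked rule}
$(K\cup\Delta)/\theta$. Let $\X$ consist of the writing rules and the
locked rules. It is a finite set of sound rules, computable from $T$.

\paragraph{Starting on the proof}
We first see what the keys accomplish.

\begin{lemma}\label{lem:key}
Let $\Gamma$ be unsatisfiable.
\begin{enumerate}
\item If all members of some instance of a key are derivable from
$\Gamma$ in $\vdash_\X$, then $\Gamma\vdash_\X\bot$. The same holds for
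$\Vdash_\X$.
\item $\Gamma$ includes an instance of a key \textup{(K1)} or of a
chain.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Take a refutation of $\Gamma$ in $\vdash_\Y$, and replace each step
by the corresponding locked rule, supplying the derived key.

2. Suppose not. Regard the formulas $\forall(p,q)$ in $\Gamma$ as arcs
between nouns. Build a structure with one point lying in every noun
and, for each $\exists(p,\bar q)\in\Gamma$, a point lying in just the
nouns reachable from $p$. The latter point is not in $q$, as $\Gamma$
includes no instance of a chain. This structure satisfies $\Gamma$, a
contradiction.
\end{proof}

Define the \emph{cell} $(i,j)$, for $i,j\ge0$, to be the pair of
formulas
\[
\exists(p_{Di},p_{Dj}),\qquad \exists(p_{Di},p_{Dj+U(i,j)}),
\]
and let $I$ be the union of all cells. Rules cannot test for the
absence of a formula, and cannot tell $\exists(p,q)$ from
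$\exists(q,p)$. Nevertheless, they cannot misread $I$.

\begin{lemma}\label{lem:read}
If $c$ is a colour and $\exists(p_u,p_v),\exists(p_u,p_{v+c})\in I$,
then $u=Di$, $v=Dj$ and $c=U(i,j)$ for some $i,j$.
\end{lemma}
\begin{proof}
Every subscript occurring in $I$ has residue at most $d$ modulo $D$. So
if $j=\lfloor v/D\rfloor$, then $Dj<v+c<D(j+1)$. Now, if a member of
$I$ has one subscript strictly between $Dj$ and $D(j+1)$, then its
other subscript is some $Di$, and the first is $Dj+U(i,j)$. Thus $u=Di$
and $v+c=Dj+U(i,j)$. If $v>Dj$, the same observation gives
$v=Dj+U(i,j)$, which is impossible. Hence $v=Dj$ and $c=U(i,j)$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $n=Dm+e$, where $m\ge1$ and $D\le e<2D$. Then $C_n\vdash_\X\bot$ if
and only if $m\notin N(T)$.
\end{lemma}
\begin{proof}
Rule (W1) derives the cell $(0,0)$ from $C_n$. For $i,j<m$, the
substitution $x_k\mapsto p_{Di+k}$, $y_k\mapsto p_{Dj+k}$,
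$z\mapsto p_n$ sends $P$ into $C_n$, because $D(m+1)\le n$. Under these
substitutions, (W2) leads from cell $(i,0)$ to cell $(i+1,0)$; (W3)
leads from $(0,j)$ to $(0,j+1)$; and (W4) leads from $(i,j+1)$ and
$(i+1,j)$ to $(i+1,j+1)$. So cell $(m,m)$ is derivable. If
$U(m,m)\notin Z$, we obtain an instance of (K3), by
$y_k\mapsto p_{Dm+k}$ and $z\mapsto p_0$. Lemma~\ref{lem:key} then
gives $C_n\vdash_\X\bot$.

Suppose now that $U(m,m)\in Z$. The set $C_n\cup I$ contains no
absurdity, so it suffices to show that it is closed under $\X$. Its
universal formulas are those of $C_n$. Hence a substitution sending a
non-empty path of inclusions into this set sends the nouns of the path
to consecutive nouns of the chain. Also, its only formula of the shape
$\exists(p,\bar q)$ is $\exists(p_0,\bar p_n)$. It follows that an
applicable instance of (W1) concludes with a member of cell $(0,0)$. By
Lemma~\ref{lem:read}, an applicable instance of (W2), (W3) or (W4)
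sends $x_0$ to some $p_{Di}$ and $y_0$ to some $p_{Dj}$, and reads the
correct colours. Here $j=0$ for (W2) and $i=0$ for (W3). Its conclusion
therefore lies in cell $(i+1,0)$, $(0,j+1)$ or $(i+1,j+1)$,
respectively.

No locked rule applies, because $C_n\cup I$ includes no instance of a
key. For (K1) this is immediate. An instance of $C_k$ would have to run
from $p_0$ to $p_n$, so that $k=n\ge2D$; this excludes (K2). An
instance of (K3), with path length $e'$, would send $y_{e'}$ to $p_n$
and $y_0$ to $p_{n-e'}$. By Lemma~\ref{lem:read}, $D$ divides $n-e'$.
So $e'=e$ and $c=U(m,m)\in Z$, which (K3) forbids.
\end{proof}

\begin{lemma}\label{lem:indirect}
For every table $T$, the relation $\Vdash_\X$ is complete.
\end{lemma}
\begin{proof}
Let $\Gamma$ be unsatisfiable; we show $\Gamma\Vdash_\X\bot$. By
Lemma~\ref{lem:key}, we may suppose that $\Gamma$ includes an instance
of $C_n$ with $n\ge2D$. For any nouns $p,q$, the set
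$\Gamma\cup\{\forall(p,\bar q)\}$ includes a key (K1), and so is
refutable. By \emph{reductio}, $\Gamma\Vdash_\X\exists(p,q)$. These
formulas, with the last $D$ inclusions of the chain and its existential
formula, supply an instance of (K3) with $e=D$ and $c=1$. Now apply
Lemma~\ref{lem:key} again.
\end{proof}

\begin{theorem}\label{thm:recognition}
Let $\cF$ be $\cS$, $\cS^\dagger$, $\cR$, or any other fragment with a
refutation-complete direct system. The problem of determining whether
$\vdash_\X$ is refutation-complete, given a finite set $\X$ of sound
rules in $\cF$, is $\Pi^0_1$-complete. It remains so when restricted to
those $\X$ for which $\Vdash_\X$ is complete.
\end{theorem}
\begin{proof}
By compactness, refutation-completeness says that every finite set is
satisfiable or directly refutable. This is a $\Pi^0_1$ condition.

For hardness, construct $\X$ from $T$ as above. By Lemma~\ref{lem:key}
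and closure of derivations under substitution, $\vdash_\X$ is
refutation-complete if and only if it refutes every chain. The keys
(K2) take care of $C_n$ for $n<2D$. By Lemma~\ref{lem:chain}, all
longer chains are refuted if and only if $N(T)=\emptyset$.
Lemmas~\ref{lem:table} and~\ref{lem:indirect} finish the proof.
\end{proof}

A $\Pi^0_1$-complete set is not recursively enumerable. Consequently,
if ZFC is consistent, some finite set of sound rules for the classical
syllogistic is refutation-complete although ZFC cannot prove it so. We
also note that the theorem holds for $\cS$ under the traditional
semantics, where nouns are non-empty. One adds the axiom $\exists(p,p)$
to $\Y$; the structure built in Lemma~\ref{lem:key} already has no
empty noun.

\section{$\cS$ with one monadic form: existence of indirect systems}
\label{sec:monadic}
From now on the fragment is the input. Given a table $T=(d,f,Z)$, we
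construct a form $\Phi$ such that $\cS[\Phi]$ has a complete indirect
system if and only if $N(T)$ is finite.

Write $h(p,q)$ for $\exists(\bar p,\bar q)$, a formula that $\cS$
lacks. The form $\Phi$ will say that two such formulas have the same
truth value, subject to a condition expressed in $\cS$. A diagram can
then describe a cycle of agreements and disagreements. If the number of
disagreements is odd, the diagram is unsatisfiable, though one may have
to look at the whole cycle to see it. The condition will ensure that a
long cycle of this kind either exhibits a member of $N(T)$, or is
harmless because the diagram reveals the value of every $h(p,q)$.

Abbreviate $\forall(p,q)$ by $p\le q$, and define $<$ and $\equiv$ from
$\le$ as for any preorder. Put $e=4d$ and $L=2e+2$. A \emph{block} is a
tuple of nouns $B=(o_1,\dots,o_L,b)$ such that
\[
o_1<o_2<\dots<o_L,\qquad o_{e+1}\le b,\qquad b\not\le o_L.
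\]
We write $a_B$ for $o_L$ and $b_B$ for $b$. Blocks are
\emph{equivalent} if corresponding entries are related by $\equiv$.

Fix a bijection between the residues modulo $e$ and the triples
consisting of a colour and two truth values. Given blocks $B$ and $B'$,
count the indices $j$ for which the entry $o_j$ of $B$ satisfies
$o_j\le b_{B'}$. The residue of this number determines a colour
$\tau(B,B')$ and the truth values of two statements, written $B\prec
B'$ and $B\to B'$. If $B\to B'$, we speak of a \emph{link}; it is a
\emph{forward} link if also $B\prec B'$.

A \emph{fault} is a counterexample to one of the following laws.
\begin{description}
\item[(L1)] $\exists(p,q)$ holds for all nouns $p,q$.
\item[(L2)] There is no block $B$ and noun $q$ with $a_B\le q$ and
$b_B\le q$.
\item[(L3)] If $a_B\le a_{B'}$ or $a_B\le b_{B'}$, then the blocks
$B,B'$ are equivalent.
\item[(L4)] On blocks, $\prec$ is irreflexive and transitive, and any
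two inequivalent blocks are comparable.
\item[(L5)] If $B\to B'$ is a forward link, no block $C$ satisfies
$B\prec C\prec B'$.
\item[(L6)] If $B\to B'$ and $C\to C'$ are forward links, then
$\tau(B',C')=f(\tau(B,C'),\tau(B',C))$.
\item[(L7)] If $B\to B'$ is a link that is not forward, then
$\tau(B,B)\in Z$, and every block $C$ satisfies $C\not\prec B'$,
$B\not\prec C$ and $\tau(B',C)=\tau(C,B')=1$.
\end{description}
A fault involves at most $\ell=4(L+1)$ nouns. Let $\vec z$ be a tuple
of $\ell$ nouns. Let $\mathrm{Fault}(\vec z)$ say that there is a fault
whose nouns all come from $\vec z$. Let
$\mathrm{Link}(p,q,p',q',\vec z)$ say that there are blocks $B\to B'$,
with entries from $\vec z$, such that $p\equiv a_B$, $q\equiv b_B$,
$p'\equiv a_{B'}$ and $q'\equiv b_{B'}$. Both statements are Boolean
combinations of $\cS$-formulas, computable from $T$. The form
$\Phi(p,q,p',q',\vec z)$, of arity $t=\ell+4$, is
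\[
\bigl(\mathrm{Fault}(\vec z)\vee\mathrm{Link}(p,q,p',q',\vec z)\bigr)
\wedge\bigl(h(p,q)\leftrightarrow h(p',q')\bigr).
\]

\paragraph{Starting on the proof}
The \emph{theory} of a finite partial order on a set of nouns is the
$\cS$-diagram that contains every $\exists(p,q)$, and contains
$\forall(p,q)$ exactly when $p\le q$ in the order. When we speak of
blocks, links and faults of the order, we refer to this theory. In a
partial order, equivalent blocks are equal.

\begin{lemma}\label{lem:realize}
Take a finite partial order without faults, and let $\eta$ assign a
truth value to each block. Then the theory of the order has a model in
which $h(a_B,b_B)$ has the value $\eta(B)$, for every block $B$.
\end{lemma}
\begin{proof}
The points of the model are sets of nouns: the empty set, all
singletons, and the sets $\{a_B,b_B\}$ with $\eta(B)$ true. Put a point
$J$ into the extension of $p$ if no $q\in J$ satisfies $p\le q$. If
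$p\le p'$, then every point of $p$ is in $p'$. If not, then $\{p'\}$ is
in $p$ but not in $p'$. The point $\emptyset$ is in every noun. So the
theory holds.

If $\eta(B)$ is true, then $\{a_B,b_B\}$ witnesses $h(a_B,b_B)$.
Conversely, let $J$ lie outside both $a_B$ and $b_B$. It is not empty,
and by (L2) it is not a singleton. So $J=\{a_{B'},b_{B'}\}$ with
$\eta(B')$ true, and (L3) gives $B=B'$.
\end{proof}

\begin{lemma}\label{lem:cycle}
Let $B_0\prec\dots\prec B_n$ be the blocks of a finite partial order
without faults. If $n=0$, there are no links. If $n\ge1$, every link is
an edge of the cycle
\[
B_0\to B_1\to\dots\to B_n\to B_0,
\]
and if all edges of this cycle are links, then $n\in N(T)$.
\end{lemma}
\begin{proof}
The blocks can be so listed by (L4). By (L5), a forward link joins
consecutive blocks. By (L7), any other link goes from $B_n$ to $B_0$,
and its presence implies $\tau(B_n,B_n)\in Z$ and
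$\tau(B_0,B_i)=\tau(B_i,B_0)=1$ for all $i$. As $1\notin Z$, this
requires $n\ge1$. If all the links are present, then (L6) and induction
give $\tau(B_i,B_j)=U(i,j)$. Hence $U(n,n)\in Z$.
\end{proof}

\begin{lemma}\label{lem:hard}
For each $n\in N(T)$, some $\cS[\Phi]$-diagram is $n$-satisfiable but
not satisfiable.
\end{lemma}
\begin{proof}
For $0\le i,j\le n$, consider the triple formed by $U(i,j)$ and the
truth values of ``$i<j$'' and ``$j=i+1$ modulo $n+1$''. Let $\nu(i,j)$
be the number whose residue codes this triple, chosen in $[1,e]$ if
$i\ne j$ and in $[e+1,2e]$ if $i=j$. Take distinct nouns
$o_{i,1},\dots,o_{i,L},b_i$ for $0\le i\le n$. Order them by
\[
o_{i,k}<o_{i,k'}\ \text{ if }k<k',\qquad\qquad
o_{i,k}<b_j\ \text{ if }k\le\nu(i,j),
\]
with no other strict inequalities. This relation is transitive.

A strictly increasing sequence that contains some $b_j$ has at most
$2e+1<L$ members. Also, $o_{i,e+1}\le b_j$ only when $j=i$. So the
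blocks are exactly the tuples $B_i=(o_{i,1},\dots,o_{i,L},b_i)$. Law
(L1) holds by definition. Laws (L2) and (L3) hold because each
$o_{i,L}$ is maximal and is not above $b_i$. Laws (L4)--(L7) hold by
the choice of $\nu$, since $U(n,n)\in Z$.

Extend the theory of this order to a diagram $\Gamma$ as follows. Put
$\Phi(\vec w)$ in $\Gamma$ if $\mathrm{Link}(\vec w)$ holds by way of a
forward link, and put its negation in $\Gamma$ otherwise. (The link
concerned, if there is one, is determined by the first four entries of
$\vec w$.) Write $h_i$ for $h(a_{B_i},b_{B_i})$. In a model of
$\Gamma$, each $h_i$ with $i<n$ would agree with $h_{i+1}$, while $h_n$
would disagree with $h_0$. So there is no model.

A set $W'$ of at most $n$ nouns misses some block $B_m$ entirely. Apply
Lemma~\ref{lem:realize}, making $h_i$ true exactly when $i>m$. The ends
of each forward link avoiding $B_m$ then agree. The ends of $B_n\to
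B_0$ disagree, if this link avoids $B_m$. So the structure obtained
satisfies $\Gamma|W'$.
\end{proof}

\begin{lemma}\label{lem:easy}
Let $k\ge2t$, and suppose that $k\ge(L+1)(n+1)$ for all $n\in N(T)$.
Then every $k$-satisfiable $\cS[\Phi]$-diagram is satisfiable.
\end{lemma}
\begin{proof}
Let $\Gamma$ be such a diagram, over a set $W$ of nouns. Its formulas
$\forall(p,q)$ define a preorder on $W$. Let $g$ send each noun to a
chosen representative of its $\equiv$-class. A formula $\varphi$ and
its image $g(\varphi)$ together involve at most $2t$ nouns, so one is
in $\Gamma$ if and only if the other is. A model of $\Gamma|g(W)$
therefore becomes a model of $\Gamma$ when each $p$ is interpreted like
$g(p)$. So we may assume that $\le$ is a partial order. We may also
assume that $|W|>1$, whence $\Gamma$ contains some formula
$\exists(u,\bar v)$.

\medskip\noindent
Case (1): $\Gamma$ has a fault. List the nouns of the fault as $\vec
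z$, with repetitions if necessary, and let $W_0$ consist of these nouns
together with $u$ and $v$. Then $|W_0|\le t$. Every model of
$\Gamma|W_0$ satisfies $\mathrm{Fault}(\vec z)$ and $h(v,v)$. So, in
every model of $\Gamma|(W_0\cup\{p,q\})$,
\[
h(p,q)\text{ is true}\quad\Longleftrightarrow\quad
\Phi(p,q,v,v,\vec z)\in\Gamma.
\]
Such models exist, so the right-hand condition is symmetric in $p$ and
$q$. Extend $\Gamma\cap\cS$ to an $\cS^\dagger$-diagram
$\Gamma^\dagger$ by adding $h(p,q)$ when this condition holds, and its
negation otherwise.

If $W'\subseteq W$ has at most $t$ members, then $\Gamma|(W_0\cup W')$
has a model $\fA_{W'}$, and $\fA_{W'}\models\Gamma^\dagger|W'$. Thus
$\Gamma^\dagger$ is $4$-satisfiable, and so has a model $\fA$. Let
$\varphi\in\Gamma$, and let $W'$ be its set of nouns. The structures
$\fA$ and $\fA_{W'}$ agree on all $\cS^\dagger$-formulas over $W'$, and
$\varphi$ is equivalent to a Boolean combination of these. Hence
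$\fA\models\varphi$.

\medskip\noindent
Case (2): $\Gamma$ has no fault. By (L1), $\Gamma\cap\cS$ is the theory
of the order. For each link $B\to B'$, choose a tuple
$\vec w=(a_B,b_B,a_{B'},b_{B'},\vec z)$ in which $\vec z$ lists just
the entries of $B$ and $B'$, with repetitions. Call the link
\emph{positive} if $\Phi(\vec w)\in\Gamma$.

We claim that some assignment $\eta$ of truth values to blocks agrees
at the two ends of a link exactly when the link is positive. By
Lemma~\ref{lem:cycle}, there are two possibilities. The links may form
a disjoint union of paths, possibly empty, in which case we define
$\eta$ by walking along each path. Or they form a cycle through $n+1$
blocks, with $n\in N(T)$. In that case the blocks involve at most $k$
nouns. We take a model of the restriction of $\Gamma$ to these nouns,
and let $\eta(B)$ be the value of $h(a_B,b_B)$ there.

Let $\fA$ be given by Lemma~\ref{lem:realize} for this $\eta$, and let
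$\vec w'$ be any $t$-tuple from $W$. If $\mathrm{Link}(\vec w')$ fails,
then $\Phi(\vec w')$ is false in $\fA$, and by $t$-satisfiability it is
not in $\Gamma$. Otherwise, let $\vec w$ be the tuple chosen for the
link concerned. It has the same first four entries as $\vec w'$. By
$2t$-satisfiability, $\Phi(\vec w')\in\Gamma$ if and only if
$\Phi(\vec w)\in\Gamma$. By the choice of $\eta$, this holds if and
only if $\fA\models\Phi(\vec w')$. Therefore $\fA\models\Gamma$.
\end{proof}

\begin{theorem}\label{thm:monadic}
The problem of determining whether $\cS[\Phi]$ has a complete indirect
system, given a form $\Phi$ that is a Boolean combination of
$\cS^\dagger$-formulas, is $\Sigma^0_2$-complete.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:local}, a system exists if and only if, for some $k$,
every $k$-satisfiable diagram is satisfiable. This is a $\Sigma^0_2$
condition. For the form constructed from $T$, Lemmas~\ref{lem:hard}
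and~\ref{lem:easy} show that it holds exactly when $N(T)$ is finite.
Now apply Lemma~\ref{lem:table}.
\end{proof}

Even among the fragments $\cS[\Phi]$ that do have a complete indirect
system, no computable function of $\Phi$ bounds the number of nouns
needed in a rule. For take $|A|\le1$ in Lemma~\ref{lem:table}, so that
a system exists. By Lemmas~\ref{lem:local} and~\ref{lem:hard}, such a
function would bound the members of $N(T)$, and would thus decide
whether $A$ is empty.

\section{$\cS$ with two relational forms: existence of direct systems}
\label{sec:verbs}
It remains to consider the existence of direct systems. Here we use
verbs. From a table $T=(d,f,Z)$ we construct forms $\alpha(s,x,y)$ and
$\beta(s,x,y)$, where $s,x,y$ are verbs. If $N(T)\ne\emptyset$, the
fragment $\cS[\alpha,\beta]$ will have a complete direct system.
Otherwise it will not even have a complete indirect one.

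We first make each verb carry several predicates. With $u,v$ as the two
individual variables, put
\begin{align*}
E(u,v)&:=s(u,v)\wedge\neg s(v,u),\\
\mu_0(u)&:=\neg\exists v\,E(u,v),\\
\mu_{i+1}(u)&:=\exists v\,E(u,v)\wedge\forall v\,(E(u,v)\to\mu_i(v)),\\
x^i(u)&:=\exists v\,(E(u,v)\wedge\mu_i(v)\wedge x(v,v))&&(1\le i\le7),\\
Q_i(u)&:=\exists v\,(E(u,v)\wedge\mu_i(v))&&(8\le i\le d+9).
\end{align*}
All of these depend on $s$. The formula $\mu_i(u)$ says that every
maximal $E$-path from $u$ has length $i$. Write $G_c$ for $Q_{7+c}$,
where $c$ is a colour. Write $H(u,v)$ for $E(u,v)\wedge Q_{d+8}(v)$,
and $V(u,v)$ for $E(u,v)\wedge\neg Q_{d+8}(v)$. Call the elements
satisfying $Q_{d+9}$ \emph{points}.

In the following formulas, the displayed quantifiers range over points.
The form $\alpha(s,x,y)$ is the conjunction, over all colours $a,b$, of
\begin{align}
&\forall u\,\bigl(\exists v(H(u,v)\wedge G_a(v))\wedge
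  \exists v(V(u,v)\wedge G_b(v))\to G_{f(a,b)}(u)\bigr),\label{a1}\\
&\forall u\,\bigl(y^1(u)\to\exists v(H(u,v)\wedge x^1(v))\wedge
  \forall v(V(u,v)\to y^1(v))\bigr),\label{a2}\\
&\forall u\,\bigl(y^2(u)\to\exists v(V(u,v)\wedge x^2(v))\wedge
  \forall v(H(u,v)\to y^2(v))\bigr),\label{a3}\\
&\exists u\,\bigl(y^1(u)\wedge y^2(u)\wedge
  \textstyle\bigwedge_{c\in Z\cup\{1\}}\neg G_c(u)\bigr),\label{a4}\\
&\exists u\,x^3(u)\to\exists u\,y^3(u),\label{a5}\\
&\neg\exists u\,(x^4(u)\wedge y^5(u)).\label{a6}
\end{align}
The form $\beta(s,x,y)$ is the conjunction of
\begin{align}
&\forall u\,\bigl(x^1(u)\vee x^2(u)\to G_1(u)\bigr),\label{b1}\\
&\exists u\,x^3(u)\wedge\neg\exists u\,y^3(u),\label{b2}\\
&\neg\exists u\,(x^6(u)\wedge y^7(u)).\label{b3}
\end{align}

\paragraph{Starting on the proof}
Given a finite set $\Gamma$ of formulas and a verb $s$, we define a
directed graph on the verbs. It has an arc $x\to y$ whenever
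$\alpha(s,x,y)\in\Gamma$. If $\beta(s,x,y)\in\Gamma$, we call $x$
\emph{initial} and $y$ \emph{final}. Let the sets of colours $K(x,y)$
be the smallest such that:
\begin{itemize}
\item[(a)] $1\in K(x,y)$ if $x$ or $y$ is initial;
\item[(b)] if $x\to x'$, $y\to y'$, $a\in K(x,y')$ and $b\in K(x',y)$,
then $f(a,b)\in K(x',y')$.
\end{itemize}
A \emph{defect} of $\Gamma$ is any of the following:
\begin{description}
\item[(D1)] an instance of $\alpha$ or $\beta$ that belongs to $\Gamma$
together with its negation;
\item[(D2)] for some $s$, a walk, possibly of length $0$, from an
initial verb to a final one;
\item[(D3)] for some $s$, a verb $y$ with an incoming arc such that
$K(y,y)$ meets $Z\cup\{1\}$.
\end{description}

\begin{lemma}\label{lem:defect}
A finite set $\Gamma$ of $\cS[\alpha,\beta]$-formulas is satisfiable if
and only if $\Gamma\cap\cS$ is satisfiable and $\Gamma$ has no defect.
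\end{lemma}
\begin{proof}
Suppose that $\Gamma$ has a model. Then (D1) is impossible, and
\eqref{a5} and~\eqref{b2} exclude (D2). We claim that, if $c\in
K(x,y)$, then every point satisfying $x^1$ and $y^2$ satisfies $G_c$.
For clause (a), use~\eqref{b1}. For clause (b), take a point satisfying
$(x')^1$ and $(y')^2$. By~\eqref{a2} and~\eqref{a3}, it has an
$H$-successor satisfying $x^1$ and $(y')^2$, and a $V$-successor
satisfying $(x')^1$ and $y^2$. The inductive hypothesis and~\eqref{a1}
then give the claim. With~\eqref{a4}, this excludes (D3).

Conversely, suppose that the two conditions hold. Let $W$ be the set of
verbs in $\Gamma$, which we may assume non-empty. For each $s\in W$ we
first describe the points, and the predicates that are to hold of them.

There is a point $(x,y,w)$ for all $x,y\in W$ and all words $w$ over
$\{0,1\}$. It satisfies $x^1$ and $y^2$; it satisfies $z^3$ for each
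$z$ reachable from an initial verb; it satisfies $G_c$ for each $c\in
K(x,y)$; and it satisfies $Q_{d+8}$ if $w$ ends in $0$. For each arc
$x\to x'$ and all $y$ and $w$, there are $E$-edges
\[
(x',y,w)\longrightarrow(x,y,w0),\qquad
(y,x',w)\longrightarrow(y,x,w1).
\]
These are $H$-edges and $V$-edges, respectively. For all $x,y\in W$
with $\alpha(s,x,y)\notin\Gamma$, add an isolated point satisfying
$x^4$ and $y^5$. For all $x,y\in W$ with $\beta(s,x,y)\notin\Gamma$,
add one satisfying $x^6$ and $y^7$. Every point satisfies $Q_{d+9}$,
and no other predicates $Q_i$ or $x^i$ hold of points.

Clauses (b) and (a) give~\eqref{a1} and~\eqref{b1} for the instances of
$\alpha$ and $\beta$ in $\Gamma$ with first argument $s$. The edges
give~\eqref{a2} and~\eqref{a3}. The absence of (D3) gives~\eqref{a4};
the treatment of $z^3$ and the absence of (D2) give~\eqref{a5}
and~\eqref{b2}. The isolated points falsify~\eqref{a6} or~\eqref{b3}
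for exactly the instances over $W$ that are not in $\Gamma$.

We now realize this description. For each point $u$ and each predicate
$Q_i$ or $x^i$ that is to hold of it, attach a path of new elements
$u\to v_i\to\dots\to v_0$. In the case of $x^i$, also put $(v_i,v_i)$
into the extension of $x$. Put all edges, old and new, into the
extension of $s$. The edges form an asymmetric relation, and loops do
not affect $E$, so $E$ defines exactly these edges. Each $v_j$
satisfies $\mu_i$ only for $i=j$. A point satisfies no $\mu_i$ with
$i\le d+9$, because a path of length $d+10$ starts there. So the points
satisfy exactly the intended predicates, and no new element satisfies
$Q_{d+9}$.

Take the disjoint union of these structures over $s\in W$. Outside its
own part, $s$ has only loops, so the parts do not interfere. An
instance of $\alpha$ or $\beta$ over $W$ is thus true exactly when it
belongs to $\Gamma$. As there is no defect (D1), the negated instances
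in $\Gamma$ are true as well. Finally, map the domain, which is
infinite, onto a finite model of $\Gamma\cap\cS$, and interpret the
nouns by inverse images.
\end{proof}

\begin{lemma}\label{lem:direct}
If $N(T)\ne\emptyset$, then $\cS[\alpha,\beta]$ has a complete direct
system.
\end{lemma}
\begin{proof}
Let $n\in N(T)$ and $k=2^{2n+1}$. We claim that a finite set with a
defect has a subset of size at most $k$ with a defect. This is clear
for (D1). Otherwise, fix the verb $s$ concerned. If an initial verb has
an incoming arc, two formulas yield (D3). If there is a walk
$x_0\to\dots\to x_n$ with $x_0$ initial, then $n+1$ formulas suffice to
give $U(i,j)\in K(x_i,x_j)$ for all $i,j\le n$, and these yield (D3).

So assume that no initial verb has an incoming arc, and that all walks
from initial verbs have length less than $n$. A defect (D2) then needs
at most $n+1$ formulas. For (D3), consider a finite binary tree
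justifying $c\in K(y,y)$, with clause (a) at the leaves and clause (b)
at the inner nodes. The root is an inner node, since $y$ is not
initial. At any inner node, concerning $K(x',y')$, neither $x'$ nor
$y'$ is initial. Descend from this node to a leaf, always taking the
premise that keeps $y'$ fixed. The first coordinate of that leaf must
be initial, so $x'$ is reachable from an initial verb. By symmetry, so
is $y'$. The path from the node to the root consists of a walk from
$x'$ to $y$ interleaved with a walk from $y'$ to $y$, and each has
length less than $n$. Hence the tree has depth less than $2n$, and
fewer than $2^{2n}$ nodes. Each node uses at most two formulas. This
proves the claim.

Let $\X$ consist of the rules of a complete direct system for $\cS$,
together with all sound rules having at most $k$ premises. Suppose that
$\Gamma\models\theta$, with $\Gamma$ finite. If
$\Gamma\cup\{\bar\theta\}$ has a defect, then by the claim and
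Lemma~\ref{lem:defect}, one rule of $\X$ derives $\theta$ from
$\Gamma$. If not, then $(\Gamma\cup\{\bar\theta\})\cap\cS$ is
unsatisfiable. When $\theta\in\cS$, the rules for $\cS$ derive
$\theta$. When $\theta\notin\cS$, they derive an absurdity, from which
$\theta$ follows by a sound rule with one premise.
\end{proof}

\begin{lemma}\label{lem:none}
If $N(T)=\emptyset$, then $\cS[\alpha,\beta]$ has no complete indirect
system.
\end{lemma}
\begin{proof}
Let $n\ge1$, and take distinct verbs $s,x_0,\dots,x_n$ and a noun $p$.
Let $\Gamma$ be the diagram over these atoms that contains
$\forall(p,p)$, $\exists(p,p)$, $\beta(s,x_0,x_n)$, the formulas
$\alpha(s,x_i,x_{i+1})$ for $i<n$, and the negations of all other
instances of $\alpha$ and $\beta$. It has a defect (D2), and so is
unsatisfiable. It has no defect (D1). It has no defect (D3), since
$K(x_i,x_j)=\{U(i,j)\}$ and $U(i,i)\notin Z\cup\{1\}$ for $i\ge1$. A
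restriction of $\Gamma$ to at most $n$ atoms omits some $x_i$, and so
has no defect at all. Thus $\Gamma$ is $n$-satisfiable, and
Lemma~\ref{lem:local} applies.
\end{proof}

\begin{theorem}\label{thm:verbs}
Given two forms $\alpha,\beta$ of two-variable logic, each in three
verbs, it is undecidable whether $\cS[\alpha,\beta]$ has a complete
direct system. The same is true of refutation-complete direct systems,
and of complete indirect systems.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:direct} and~\ref{lem:none} and the
implications~\eqref{eq:grades}, the fragment constructed from $T$ has
each of these properties if and only if $N(T)\ne\emptyset$. Apply
Lemma~\ref{lem:table}.
\end{proof}

\section{Relation to other work}
\paragraph{Syllogistic systems}
Completeness theorems for the classical syllogistic with
\emph{reductio} go back to Corcoran~\cite{Corcoran} and
Smiley~\cite{Smiley}. The framework used here, including its notion of
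refutation-completeness, is that of Pratt-Hartmann and Moss~\cite{PM}.
Pratt-Hartmann later settled the existence question for several more
fragments~\cite{Hamilton,Unity,Revisited}. Kruckman and
Moss~\cite[Section~1.5]{KM} ask for a general theory explaining why
some languages have syllogistic systems and others do not. Their
languages have recursively built terms, which ours lack. For the
finitely many forms allowed here, Theorems~\ref{thm:monadic}
and~\ref{thm:verbs} show that no such theory can supply a decidable
criterion.

\paragraph{Recognizing axiomatizations}
Linial and Post~\cite{LP} showed that one cannot decide whether a
finite set of tautologies axiomatizes classical propositional logic.
Bokov~\cite{Bokov} surveys and extends the subsequent work. Our locked
rules adapt a device from that literature, in which the axioms of a
complete calculus are made conditional on the outcome of a computation.
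There, however, the computation is stored in ever longer formulas, and
derivability is itself undecidable. A syllogistic rule can neither
build longer formulas nor profit from new atoms. Accordingly, the
literal analogue of the Linial--Post problem is decidable
(Proposition~\ref{prop:decidable}), and the computation in
Section~\ref{sec:recognition} has to use the nouns of the set being
refuted.

\paragraph{Datalog}
A direct system is in effect a Datalog program whose predicates are the
sentence forms. The contrast between Proposition~\ref{prop:decidable}
and Theorem~\ref{thm:recognition} parallels that between uniform
equivalence of programs, which is decidable (Sagiv~\cite{Sagiv}), and
equivalence, which is not (Shmueli~\cite{Shmueli}). Shmueli's reduction
is free to introduce predicates and to write arbitrary rules for them.
In $\cS$ there are only four predicates, their meanings are fixed, and
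every rule must be valid.

\paragraph{Finite basis problems}
The existence question resembles Tarski's finite basis problem for
finite algebras, shown undecidable by McKenzie~\cite{McKenzie}. Closer
in method is the undecidability of boundedness for Datalog, due to
Gaifman, Mairson, Sagiv and Vardi~\cite{GMSV}. Sections~\ref{sec:monadic}
and~\ref{sec:verbs} owe to that line of work the idea that a locally
visible event can make long derivations unnecessary.
Rydval~\cite{Rydval} proves related undecidability results on
homogenizability of classes defined by Datalog sentences. In
Theorem~\ref{thm:monadic} the input contains no recursion: it is a
Boolean combination of categorical sentences. The coding of predicates
by path lengths in Section~\ref{sec:verbs} is borrowed from modal
logic; see Halpern~\cite{Halpern}.

\section{Conclusions}
We have considered recognition and existence for each of the three
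kinds of syllogistic system. The table collects the results.
Recognition is for a fixed fragment having a system of the kind
concerned; existence is for extensions of $\cS$ by finitely many
two-variable forms.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Kind of system & Recognition & Existence\\ \hline
direct, complete & decidable & undecidable\\
direct, refutation-complete & $\Pi^0_1$-complete & undecidable\\
indirect, complete & decidable & $\Sigma^0_2$-complete\\ \hline
\end{tabular}
\end{center}
The $\Pi^0_1$ lower bound holds for $\cS$ itself. The $\Sigma^0_2$
lower bound needs only one added monadic form, and the matching upper
bound follows from Lemma~\ref{lem:local} for all these extensions.

Two questions remain. We do not know whether recognizing
refutation-completeness stays undecidable when every premise of every
rule must be needed for that rule's validity. And our reduction for the
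existence of direct systems uses verbs, so the corresponding problems
for monadic forms are not settled here.

\end{document}
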